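\documentclass{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{theorem}
\usepackage{hyperref}

\theoremstyle{change}
\newtheorem{definition}{Definition:}[section]
\newtheorem{lemma}[definition]{Lemma:}
\newtheorem{proposition}[definition]{Proposition:}
\newtheorem{theorem}[definition]{Theorem:}
\newtheorem{corollary}[definition]{Corollary:}
{\theorembodyfont{\rmfamily}\newtheorem{remark}[definition]{Remark:}}
{\theorembodyfont{\rmfamily}\newtheorem{example}[definition]{Example:}}
\newenvironment{proof}{{\bf Proof:}}{\qquad\hspace*{\fill}$\Box$\par\medskip}

\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\ft}{\mathfrak{t}}
\newcommand{\fz}{\mathfrak{z}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\fc}{\mathfrak{c}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\inner}{\operatorname{int}}
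\newcommand{\cl}{\operatorname{cl}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\UC}{\mathcal{U}}
\newcommand{\DC}{\mathcal{D}}
\newcommand{\XC}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rinv}{r_{\mathrm{inv}}}
\newcommand{\hout}{h_{\mathrm{inv,out}}}

\begin{document}

\title{Sharp bounds for spanning sets of affine systems on Lie groups and homogeneous spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract. }We count the controls needed to keep a compact set of positive volume near a compact set $Q$ up to time $\tau$, assuming that each of its points can be kept in $Q$. For an affine system on a connected Lie group, Da Silva showed that the exponential growth rate of this number is the sum $\Lambda$ of the positive real parts of the eigenvalues of a derivation $\DC$. We prove that the number itself lies between two constant multiples of $\tau^{\kappa}\rme^{\Lambda\tau}$, with $\kappa$ given by the Jordan blocks of $\DC$ on the imaginary axis, provided the image of $\DC$ meets the Lie algebra of the central torus trivially. Without this condition we find the optimal upper and lower powers of $\tau$. On homogeneous spaces with connected isotropy we obtain the best lower bound for the outer invariance entropy that depends only on the drift. We also show that Da Silva's formula holds on such a space, for all systems and all pairs satisfying a return condition, exactly when the isotropy representation is distal. The return condition cannot be omitted.

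\section{Introduction}

Invariance entropy was introduced by Colonius and Kawan \cite{CoKa} as a continuous-time counterpart of the feedback entropy of Nair, Evans, Mareels and Moran \cite{NEMM}. Its outer version is the exponential growth rate, for small $\varepsilon$, of the least number $\rinv(\tau,\varepsilon,K,Q)$ of controls that keep the points of $K$ within distance $\varepsilon$ of $Q$ up to time $\tau$. Suppose, as we do in the whole introduction, that $(K,Q)$ is admissible, $Q$ is compact and $K$ has positive volume. For linear systems on $\R^d$ the rate is the sum of the positive real parts of the eigenvalues of the drift \cite{CoKa}. Da Silva extended this formula to linear systems on Lie groups \cite{DS1} and then to affine systems \cite{DS2}, where the eigenvalues are those of a derivation $\DC$. We write $\Lambda(\DC)$ for the sum. A discrete-time version, for closed stable subgroups, is due to Colonius, Cossich and Santana \cite{CCS}. For nonlinear systems, Da Silva and Kawan obtained a formula on uniformly hyperbolic sets \cite{DK1} and a lower bound on a class of partially hyperbolic sets \cite{KD}, with applications to flag manifolds \cite{DK2}.

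We improve the main theorem of \cite{DS2} in two directions. The first is precision. The results above concern exponential rates and do not see subexponential factors. We show that
$$c\,\tau^{\kappa(\DC)}\rme^{\Lambda(\DC)\tau}\leq \rinv(\tau,\varepsilon,K,Q)\leq C\,\tau^{\kappa(\DC)}\rme^{\Lambda(\DC)\tau},\qquad \kappa(\DC)=\sum_i\binom{n_i}{2},$$
where the $n_i$ are the sizes of the Jordan blocks of $\DC$ on the imaginary axis. This holds for every fixed $\varepsilon>0$ whenever the image of $\DC$ meets the Lie algebra of the central torus trivially, and so on all simply connected and all semisimple groups. On an arbitrary connected group the lower bound holds with an explicit, possibly smaller, power of $\tau$, and both powers are attained (Theorem \ref{mainG}). The expression $\sum_i\binom{n_i}{2}$ was found by Kanigowski, Vinhage and Wei \cite{KVW} as the slow entropy of quasi-unipotent flows, and it governs the volume of small Bowen balls. The set served by one control, however, is only known to lie in a Bowen ball whose radius is about the diameter of $Q$. Our main step is to cover such a large ball by a number of small ones that does not depend on $\tau$.

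The second direction is the state space. Homogeneous spaces are the natural setting for these systems, since by Jouan's equivalence theorem \cite{Jo} they carry all transitive control-affine systems whose vector fields are complete and generate a finite-dimensional Lie algebra. Let $H$ be a closed connected subgroup of $G$ whose Lie algebra $\fh$ is $\DC$-invariant. We prove, with no hyperbolicity assumption, that on $G/H$
$$\hout(K,Q)\geq\min_{W\in\fh}\Lambda\bigl((\DC+\ad W)_{\fg/\fh}\bigr),$$
and that for each drift equality holds for suitable control vector fields, control range and pair. If the isotropy representation is distal, the entropy equals $\Lambda(\DC_{\fg/\fh})$ in two cases: when $\DC$ has no eigenvalue with positive real part on $\fh$, and when the pair satisfies a return condition, as control sets with nonempty interior do (Theorem \ref{mainM}). For $H=\{e\}$ this is the theorem of \cite{DS2}. The formula can fail if neither condition holds, even for Heisenberg groups. The proof in \cite{DS2} divides by the stable subgroup, which is not possible here because the stable directions may depend on the control. We bound instead the volumes of the graphs of the transition maps, an idea that comes from Gromov's work on topological entropy \cite{Gr}.

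Section 2 fixes the notation and contains two lemmas on linear equations. Section 3 describes the solutions of affine systems and the algebraic quantities in our bounds. Section 4 treats Lie groups and Section 5 treats homogeneous spaces. In each of these we prove the upper bound first, then the lower bound and the main theorem, and we end with an example showing the limits of the result.

\section{Preliminaries}

This section collects the definitions and the linear algebra used later. General references are \cite{CoKl} for control systems and \cite{Ka2} for invariance entropy.

\subsection{Control Systems and Spanning Sets}

Let $M$ be a connected complete Riemannian manifold, with distance $\varrho$ and volume $\vol$. We consider systems
$$\dot x(t)=f_0(x(t))+\sum_{j=1}^m u_j(t)f_j(x(t)),\qquad u\in\UC,$$
where $\UC$ is the set of measurable functions with values in a compact convex {\bf control range} $\Omega\subset\R^m$ with $0\in\inner\Omega$. The solution through $x$ is written $\phi(t,x,u)=\phi_{t,u}(x)$. In all our cases it exists for all $t$.

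A pair $(K,Q)$ of nonempty compact sets is {\bf admissible} if every $x\in K$ has a control $u$ with $\phi(\R^+,x,u)\subset Q$. Note that compactness of $Q$ is part of our definition. Let $N_\varepsilon(Q)$ be the open $\varepsilon$-neighborhood of $Q$. Given $\tau$ and $\varepsilon$, we say that $u$ {\bf serves} $x$ if $\phi([0,\tau],x,u)\subset N_\varepsilon(Q)$, and we denote by $K_u$ the set of points of $K$ served by $u$. It is relatively open in $K$. A set $S\subset\UC$ is {\bf spanning} if $K=\bigcup_{u\in S}K_u$, and $\rinv(\tau,\varepsilon,K,Q)$ is the least cardinality of a spanning set. The {\bf outer invariance entropy} is
$$\hout(K,Q)=\lim_{\varepsilon\searrow0}\limsup_{\tau\to\infty}\frac1\tau\ln\rinv(\tau,\varepsilon,K,Q).$$

The letters $c,C$ denote positive constants that may change from line to line. They may depend on the system, the metric, $K$, $Q$ and $\varepsilon$, but never on $\tau$ or on the control function. Estimates in $\tau$ are meant for $\tau\geq2$, and $a\asymp b$ means $cb\leq a\leq Cb$.

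\subsection{Exponents of a Linear Map}

For an endomorphism $A$ of a finite-dimensional real vector space put
$$\Lambda(A)=\sum_\lambda\max\{0,\operatorname{Re}\lambda\},\qquad \kappa(A)=\sum_i\binom{n_i}{2}.$$
The first sum is over the eigenvalues, with algebraic multiplicity. In the second, the $n_i$ are the sizes of the complex Jordan blocks whose eigenvalue lies in $i\R$, zero included.

\begin{lemma}\label{linvol}
The set $E_\tau(A)=\{v;\ |\rme^{tA}v|<1\mbox{ for all }t\in[0,\tau]\}$ satisfies
$$\vol E_\tau(A)\asymp\tau^{-\kappa(A)}\rme^{-\Lambda(A)\tau}.$$
\end{lemma}

\begin{proof}
Changing the norm changes the volume by a bounded factor, so it is enough to treat one real Jordan block. If its eigenvalues have negative real part, $E_\tau(A)$ lies between two fixed balls. If they have positive real part, the same is true of $\rme^{\tau A}E_\tau(A)=E_\tau(-A)$, and the volume is $\asymp\rme^{-\tau\operatorname{tr}A}$.

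In the remaining case $A=i\omega+d/ds$ on the polynomials $p(s)$ of degree less than $n$ over $\mathbb F$, where $\mathbb F=\R$ if $\omega=0$ and $\mathbb F=\mathbb C$ otherwise. Use the norm $\max_j|p^{(j)}(0)|$ and put $q(s)=p(\tau s)$. Then $p\in E_\tau(A)$ if and only if $|q^{(j)}|<\tau^j$ on $[0,1]$ for all $j\geq0$. The set of these $q$ lies between two fixed balls. The map $p\mapsto q$ has real determinant $\tau^{\binom n2\dim_\R\mathbb F}=\tau^{\kappa(A)}$.
\end{proof}

\begin{lemma}\label{variation}
Let $P$ be a polynomial of degree $n$ with only real roots. Every real solution of $P(d/dt)f=0$ satisfies $\int_0^\tau|f'|\,dt\leq2n\max_{[0,\tau]}|f|$.
\end{lemma}

\begin{proof}
A nonzero solution has at most $n-1$ zeros. This classical fact follows by induction from Rolle's theorem and the identity $(\rme^{-\lambda t}f)'=\rme^{-\lambda t}(f'-\lambda f)$. Since $f'$ is also a solution, $[0,\tau]$ splits into at most $n$ intervals on which $f$ is monotone.
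\end{proof}

For a linear map $B$ between Euclidean spaces of equal dimension, with singular values $s_i$, let $J(B)=\prod_i\max\{1,s_i\}$. This is the norm of the map induced by $B$ on the full exterior algebra, so $J$ is submultiplicative. If $B$ is an endomorphism with eigenvalues $\beta_i$, the spectral radius of the induced map is $\mu(B)=\prod_i\max\{1,|\beta_i|\}$. Hence
\begin{equation}\label{Jmu}
J(B)\geq\mu(B)\qquad\mbox{and}\qquad\lim_{t\to\infty}\frac1t\ln J(\rme^{tA})=\Lambda(A).
\end{equation}

\section{Affine Systems}

In this section we realize the transition maps of an affine system as elements of one Lie group, and we introduce the exponents that appear in the lower bounds.

\subsection{Affine Systems on Lie Groups}

Let $G$ be a connected Lie group of dimension $d$ with a left invariant Riemannian metric. Its Lie algebra is $\fg=T_eG$, with the bracket for which $\Ad(\exp X)=\rme^{\ad X}$. A vector field $\XC$ is {\bf linear} if its flow $\psi_t$ consists of automorphisms. Then $(d\psi_t)_e=\rme^{t\DC}$ for a derivation $\DC$, and $\psi_t(\exp Z)=\exp(\rme^{t\DC}Z)$. An {\bf affine} vector field is a sum $F=\XC+Y$ with $\XC$ linear and $Y$ right invariant, and this decomposition is unique (see \cite{Jo}). Our $\XC$ and $\DC$ are the $\XC^*$ and $\DC^*$ of \cite{DS2}. An {\bf affine system} is
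\begin{equation}\label{system}
\dot g(t)=F(g(t))+\sum_{j=1}^mu_j(t)X_j(g(t)),\qquad u\in\UC,
\end{equation}
with right invariant $X_j$. We identify right invariant fields with their values at $e$.

Let $\hat G=G\rtimes\R$, with product $(a,t)(b,s)=(a\psi_t(b),t+s)$ and Lie algebra $\hat\fg=\fg\oplus\R$. It contains $G$ as a normal subgroup and acts on $G$ by $(a,t)\cdot g=a\psi_t(g)$. The element $(X,1)\in\hat\fg$ generates the vector field $\XC+X$. Let $\gamma_{t,u}=(a_{t,u},t)$ be the curve in $\hat G$ that starts at the identity and has right logarithmic derivative $(Y+\sum_ju_j(t)X_j,1)$. Then
\begin{equation}\label{solution}
\phi_{t,u}(g)=\gamma_{t,u}\cdot g=a_{t,u}\psi_t(g).
\end{equation}

The identity component of the center of $G$ is the product of a vector group and a unique torus $T$, the {\bf central torus}. Let $\ft$ be its Lie algebra. The torus $T$ is trivial if $G$ is semisimple. It is also trivial if $G$ is simply connected, because connected normal Lie subgroups are then simply connected. As $\operatorname{Aut}(T)$ is discrete, $\psi_t$ fixes $T$ pointwise and $\DC\ft=0$. Thus (\ref{system}) projects to an affine system on $G/T$, with derivation $\DC_{\fg/\ft}$.

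\begin{proposition}\label{torus}
The central torus of $G/T$ is trivial. Moreover,
$$\Lambda(\DC_{\fg/\ft})=\Lambda(\DC)\quad\mbox{and}\quad\kappa(\DC_{\fg/\ft})=\kappa(\DC)-\sum_{j\geq1}\dim(\ft\cap\DC^j\fg).$$
\end{proposition}

\begin{proof}
The preimage in $G$ of the central torus of $G/T$ is compact, connected and solvable, hence a torus. It is normal in the connected group $G$, hence central, and so it equals $T$.

Dividing by $\ft$ affects only the restriction $\DC_0$ of $\DC$ to its generalized kernel. We have $\kappa(\DC_0)=\sum_{j\geq1}\operatorname{rank}\DC_0^j$, and in the quotient the rank of $\DC_0^j$ drops by $\dim(\ft\cap\operatorname{im}\DC_0^j)=\dim(\ft\cap\DC^j\fg)$.
\end{proof}

\subsection{Affine Systems on Homogeneous Spaces}\label{homsec}

Let $H\neq G$ be a closed connected subgroup whose Lie algebra satisfies $\DC\fh\subset\fh$. Put $M=G/H$, $o=eH$ and $V=T_oM=\fg/\fh$, and fix any complete Riemannian metric on $M$. Since $\psi_t(H)=H$, the action of $\hat G$ descends to $M$. So does (\ref{system}), and the transition maps of the resulting {\bf affine system on $G/H$} are $\phi_{t,u}(x)=\gamma_{t,u}\cdot x$.

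The stabilizer of $o$ is the connected group $\hat H=H\rtimes\R$, whose Lie algebra satisfies $[\hat\fh,\hat\fh]\subset\fh$. The derivative of $(h,t)\in\hat H$ at $o$ is
$$\rho(h,t)=(\Ad(h)\rme^{t\DC})_V,$$
where the subscript indicates the induced map. Accordingly $(W,1)\in\hat\fh$ acts on $V$ as $(\DC+\ad W)_V$. Define
\begin{equation}\label{sigma}
\sigma=\inf_{W\in\fh}\Lambda\bigl((\DC+\ad W)_V\bigr).
\end{equation}
We will use twice the following standard fact (\cite{Bou}, Chapter I, \S6): a linear Lie algebra that acts completely reducibly is the direct sum of its center and its derived algebra, and the latter is semisimple.

\begin{proposition}\label{sigmaprop}
The infimum in (\ref{sigma}) is attained, and $\mu(\rho(h,t))\geq\rme^{\sigma t}$ for all $h\in H$ and $t>0$.
\end{proposition}

\begin{proof}
Let $V_1,\ldots,V_k$ be the factors of a composition series of $V$ under $\hat\fh$, or equivalently under $\hat H$. Let $\chi_i:\hat\fh\to\R$ be the trace on $V_i$. The function
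$$f(W)=\sum_i\max\{0,\chi_i(W,1)\},\qquad W\in\fh,$$
is nonnegative and is the maximum of finitely many affine functions. It therefore attains its minimum at some $W_0$. Clearly $\Lambda((\DC+\ad W)_V)\geq f(W)$ for all $W$.

The $\chi_i$ vanish on $[\hat\fh,\hat\fh]$. After adding an element of $[\hat\fh,\hat\fh]$ to $W_0$, we may thus assume that $(W_0,1)$ is central in the image of $\hat\fh$ in $\mathfrak{gl}(\bigoplus_iV_i)$. On $V_i$, the sum of its generalized eigenspaces with a given real part is then a submodule, so only one real part occurs. It follows that $\Lambda((\DC+\ad W_0)_V)=f(W_0)$, and
\begin{equation}\label{LP}
\sigma=\Lambda((\DC+\ad W_0)_V)=\min_{W\in\fh}f(W).
\end{equation}
Now write $h=\exp W_1\cdots\exp W_l$ with $W_j\in\fh$ and put $W=t^{-1}\sum_jW_j$. The determinant of $\rho(h,t)$ on $V_i$ is $\rme^{t\chi_i(W,1)}$. Hence $\mu(\rho(h,t))\geq\rme^{tf(W)}\geq\rme^{\sigma t}$.
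\end{proof}

\begin{definition}
A finite-dimensional real representation of $\hat H$ is {\bf $H$-distal} if every element of $\fh$ acts with eigenvalues in $i\R$. We say that $G/H$ has {\bf distal isotropy} if this holds for $V$.
\end{definition}

Distal isotropy depends only on $G$ and $H$. It holds if $G$ is nilpotent, if $H$ is compact, or if $\Ad(H)$ is unipotent. The next lemma is a variant of the description of distal linear groups by Conze and Guivarc'h \cite{CG}.

\begin{lemma}\label{similar}
Let $U$ be an irreducible $H$-distal representation of $\hat H$. There are an inner product on $U$ and $\lambda\in\R$ such that every $(h,t)$ acts as $\rme^{\lambda t}$ times an orthogonal map. Consequently $\sigma=\Lambda(\DC_V)$ if $G/H$ has distal isotropy.
\end{lemma}

\begin{proof}
Write the image of $\hat\fh$ as $\fs\oplus\fc$, with $\fs$ the derived algebra and $\fc$ the center. The algebra $\fs$ lies in the image of $\fh$. If it were noncompact, it would contain a copy of $\mathfrak{sl}(2,\R)$, and hence an element with a nonzero real eigenvalue. So $\fs$ generates a compact group. By Schur's lemma, $\fc$ and the identity generate a field isomorphic to $\R$ or $\mathbb C$. Its elements of modulus one form a compact group that commutes with the previous one. For an inner product invariant under both groups, $\hat H$ acts by similarities. As $\fh$ acts with trace zero, $H$ acts with ratio one, which proves the first claim.

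Applied to the factors $V_i$, this gives numbers $\lambda_i$ such that all eigenvalues of $\DC$ on $V_i$ have real part $\lambda_i$ and $\chi_i(W,1)=\lambda_i\dim V_i$ for all $W$. The second claim follows from (\ref{LP}).
\end{proof}

\section{Upper and Lower Bounds on Lie Groups}

Here we determine the growth of $\rinv$ for the system (\ref{system}) on $G$. In this section we abbreviate $\Lambda=\Lambda(\DC)$, $\kappa=\kappa(\DC)$ and $\bar\kappa=\kappa(\DC_{\fg/\ft})$.

\subsection{Upper Bound}

Consider the left invariant distances
$$\varrho_\tau(g,g')=\max_{t\in[0,\tau]}\varrho(\psi_t(g),\psi_t(g')).$$
By (\ref{solution}), for every control $u$ we have
\begin{equation}\label{bowen}
\varrho_\tau(g,g')=\max_{t\in[0,\tau]}\varrho(\phi_{t,u}(g),\phi_{t,u}(g')).
\end{equation}
Let $B_\tau(\delta)$ be the open $\varrho_\tau$-ball of radius $\delta$ around $e$, a {\bf Bowen ball}. For a compact set $K$, let $s_\tau(\delta,K)$ be the least number of balls $gB_\tau(\delta)$, $g\in K$, that cover $K$. We estimate it by Bowen's volume argument \cite{Bo}, keeping the polynomial factor as in \cite{KVW}.

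\begin{proposition}\label{small}
There is $\delta_0>0$ such that, for $0<\delta\leq\delta_0$,
\begin{equation}\label{sandwich}
\exp(\delta E_\tau(\DC))\subset B_\tau(\delta)\subset\exp(2\delta E_\tau(\DC)).
\end{equation}
For every compact $K\subset G$ we have, with constants independent of $\delta\leq\delta_0$,
\begin{equation}\label{count}
c\vol(K)\,\delta^{-d}\tau^\kappa\rme^{\Lambda\tau}\leq s_\tau(\delta,K)\leq C\,\delta^{-d}\tau^\kappa\rme^{\Lambda\tau}.
\end{equation}
\end{proposition}

\begin{proof}
Take $\delta_0$ so small that $\exp$ is a diffeomorphism on a neighborhood of $\{|Z|\leq2\delta_0\}$, that $|Z|/2\leq\varrho(e,\exp Z)\leq|Z|$ on this set, and that its image contains the $\delta_0$-ball around $e$. The first inclusion is then clear. If $g\in B_\tau(\delta)$, then $g=\exp Z$ with $|Z|<2\delta$. The equality $|\rme^{t\DC}Z|=2\delta$ at some $t\in[0,\tau]$ would give $\varrho(e,\psi_t(g))\geq\delta$. By continuity, $Z\in2\delta E_\tau(\DC)$.

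Lemma \ref{linvol} now gives $\vol B_\tau(\delta)\asymp\delta^d\tau^{-\kappa}\rme^{-\Lambda\tau}$, and the lower estimate follows from the left invariance of the volume. For the upper one, take a maximal subset of $K$ whose points have mutual $\varrho_\tau$-distance at least $\delta$. The $\varrho_\tau$-balls of radius $\delta$ around its points cover $K$. Those of radius $\delta/2$ are disjoint and lie in $N_{\delta_0}(K)$.
\end{proof}

\begin{theorem}\label{upperG}
For every admissible pair of (\ref{system}) and every $\varepsilon>0$,
$$\rinv(\tau,\varepsilon,K,Q)\leq s_\tau(\varepsilon,K)\leq C\tau^\kappa\rme^{\Lambda\tau}.$$
\end{theorem}

\begin{proof}
As in \cite{DS2}, a control that keeps $g\in K$ in $Q$ serves all of $gB_\tau(\varepsilon)$, by (\ref{bowen}). The second inequality follows from (\ref{count}) with $\delta=\min\{\varepsilon,\delta_0\}$.
\end{proof}

\subsection{Lower Bound}

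By (\ref{bowen}), each $K_u$ has $\varrho_\tau$-diameter at most $\operatorname{diam}Q+2\varepsilon$. This is in general much larger than $\delta_0$, so Proposition \ref{small} does not apply to it directly. The next result passes from large scales to small ones at a bounded cost.

\begin{proposition}\label{large}
Suppose that $T$ is trivial. For all $R,\delta>0$ there is an integer $N$, independent of $\tau$, such that every subset of $G$ of $\varrho_\tau$-diameter at most $R$ is a union of $N$ sets of $\varrho_\tau$-diameter less than $\delta$.
\end{proposition}

\begin{proof}
{\it Step 1: reduction to real eigenvalues.} Write $\DC=\mathcal E+\mathcal R$, where $\mathcal E$ is the elliptic part in the Jordan decomposition of $\DC$. Thus $\rme^{t\mathcal E}$ is bounded for $t\in\R$, and $\mathcal R$ has real eigenvalues and commutes with $\mathcal E$. By Theorem 4.1 of \cite{ADJ}, on any connected Lie group the Jordan components of $\DC$ are again the derivations of linear vector fields. Hence $\psi_t=\psi_t^{\mathcal E}\circ\psi_t^{\mathcal R}$ for the corresponding flows of automorphisms. An automorphism is Lipschitz, with constant the norm of its differential at $e$, so the maps $\psi_t^{\mathcal E}$ are uniformly bi-Lipschitz. The distances $\varrho_\tau$ defined by $\psi$ and by $\psi^{\mathcal R}$ are therefore equivalent, uniformly in $\tau$. We may thus assume that $\DC$ has real eigenvalues.

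By left invariance it is enough to decompose $B=\{g;\ \varrho_\tau(e,g)\leq R\}$. Below, constants may depend on $R$ but not on $g\in B$ or on $\tau$.

{\it Step 2: orbits starting in $B$ have bounded length.} For $g\in B$ put $g(t)=\psi_t(g)$ and let $v(t)=g(t)^{-1}\dot g(t)\in\fg$ be its left logarithmic derivative. Differentiating $g(t)^{-1}g(t+s)=\psi_t(g^{-1}\psi_s(g))$ at $s=0$ gives $v(t)=\rme^{t\DC}v_g$, where $v_g=v(0)$. We claim that
\begin{equation}\label{length}
\|v_g\|_\tau:=\int_0^\tau|\rme^{t\DC}v_g|\,dt\leq L
\end{equation}
for a constant $L$.

The matrices $A(t)=\Ad(g(t))=\rme^{t\DC}\Ad(g)\rme^{-t\DC}$ and their inverses are uniformly bounded on $[0,\tau]$, since $g(t)$ stays in the closed $R$-ball. They solve $\dot A=[\DC,A]$, and the operator $[\DC,\cdot]$ has real eigenvalues. Applying Lemma \ref{variation} to the entries of $A$ gives $\int_0^\tau\|\dot A\|\,dt\leq C$. Since $\ad v(t)=A(t)^{-1}\dot A(t)$, we get $\int_0^\tau\|\ad v\|\,dt\leq C$.

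Fix a linear complement of the center $\fz$ of $\fg$ and write $v(t)=w(t)+z(t)$, with $w(t)$ in the complement and $z(t)\in\fz$. The map $\ad$ is injective on the complement, so $\int_0^\tau|w|\,dt\leq C$. Put
$$\zeta(t)=\int_0^tz(s)\,ds,\qquad k(t)=g(t)\exp(-\zeta(t)).$$
The curve $k$ starts at $g$ and has left logarithmic derivative $w$, so it stays in a fixed compact set for $t\in[0,\tau]$. The same then holds for $\exp\zeta(t)=k(t)^{-1}g(t)$. Because $T$ is trivial, $\exp$ is an isomorphism of $\fz$ onto a closed subgroup of $G$. Hence $|\zeta|\leq C$ on $[0,\tau]$. The coordinates of $\zeta$ are annihilated by $P(d/dt)$, where $P(s)=s\det(s-\DC)$ has real roots. A second use of Lemma \ref{variation} gives $\int_0^\tau|z|\,dt\leq C$, and (\ref{length}) is proved.

{\it Step 3: the decomposition.} Let $g_1,g_2\in B$ and $q(t)=g_1(t)g_2(t)^{-1}$. The left logarithmic derivative of $q$ is $\Ad(g_2(t))\rme^{t\DC}(v_{g_1}-v_{g_2})$, so
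$$\varrho(q(0),q(t))\leq C\|v_{g_1}-v_{g_2}\|_\tau,\qquad t\in[0,\tau].$$
Also, $q(t)$ is the conjugate of $g_2(t)^{-1}g_1(t)$ by $g_2(t)$, and conjugations by elements of the $R$-ball are uniformly bi-Lipschitz. Thus $\varrho(e,q(t))\asymp\varrho(g_1(t),g_2(t))$, and we obtain
$$\varrho_\tau(g_1,g_2)\leq C_1\bigl(\varrho(g_1,g_2)+\|v_{g_1}-v_{g_2}\|_\tau\bigr)$$
with a constant $C_1$. Let $\eta=\delta/(5C_1)$ and cover the closed $R$-ball of $G$ by finitely many $\varrho$-balls of radius $\eta$. For any norm on a $d$-dimensional space, the ball of radius $L$ is covered by at most $(1+2L/\eta)^d$ balls of radius $\eta$. Apply this to $\|\cdot\|_\tau$, and sort the points $g\in B$ by a ball containing $g$ and a ball containing $v_g$. The number of classes is bounded independently of $\tau$, and each has $\varrho_\tau$-diameter at most $4C_1\eta<\delta$.
\end{proof}

The following consequence needs no assumption on the volume of $K$.

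\begin{corollary}\label{compare}
If $T$ is trivial, then for every admissible pair and all fixed $\varepsilon,\delta>0$,
$$\rinv(\tau,\varepsilon,K,Q)\asymp s_\tau(\delta,K).$$
\end{corollary}

\begin{proof}
Proposition \ref{large}, applied to the sets $K_u$, gives $s_\tau(\delta,K)\leq N\rinv(\tau,\varepsilon,K,Q)$. Applied to the sets $K\cap gB_\tau(\delta)$, it gives $s_\tau(\varepsilon,K)\leq N's_\tau(\delta,K)$. Theorem \ref{upperG} completes the proof.
\end{proof}

We can now prove our first main result.

\begin{theorem}\label{mainG}
Let $(K,Q)$ be an admissible pair of the affine system (\ref{system}) on a connected Lie group $G$, with $Q$ compact and $\vol(K)>0$. For every $\varepsilon>0$ there are $c,C>0$ such that
\begin{equation}\label{twosided}
c\,\tau^{\bar\kappa}\rme^{\Lambda\tau}\leq\rinv(\tau,\varepsilon,K,Q)\leq C\,\tau^\kappa\rme^{\Lambda\tau},\qquad\tau\geq2.
\end{equation}
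Moreover:
\begin{itemize}
\item[(i)] If $\ft\cap\DC\fg=0$, then $\rinv(\tau,\varepsilon,K,Q)\asymp\tau^\kappa\rme^{\Lambda\tau}$.
\item[(ii)] If every loop in $N_\varepsilon(Q)$ is contractible in $G$, then $\rinv(\tau,\varepsilon,K,Q)\asymp\tau^\kappa\rme^{\Lambda\tau}$.
\item[(iii)] If $QT=Q$, then $\rinv(\tau,\varepsilon,K,Q)\asymp\tau^{\bar\kappa}\rme^{\Lambda\tau}$.
\end{itemize}
\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{upperG}. If $T$ is trivial, the lower bound follows from Corollary \ref{compare} and (\ref{count}).

In general, let $\pi:G\to G/T$ be the projection and give $G/T$ the quotient metric, which is left invariant. The pair $(\pi(K),\pi(Q))$ is admissible and $\pi(K)$ has positive volume. Since $\pi^{-1}(N_\varepsilon(\pi(Q)))=N_\varepsilon(QT)$, we have
$$\rinv(\tau,\varepsilon,K,Q)\geq\rinv(\tau,\varepsilon,K,QT)=\rinv(\tau,\varepsilon,\pi(K),\pi(Q)).$$
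By Proposition \ref{torus} and the case already treated, the last term is $\asymp\tau^{\bar\kappa}\rme^{\Lambda\tau}$. This proves (\ref{twosided}) and (iii). In case (i), Proposition \ref{torus} gives $\bar\kappa=\kappa$.

For (ii), lift the system and the metric to the universal cover $\tilde G$, whose central torus is trivial. The lifted system is affine with the same derivation. By hypothesis, the covering has a continuous section $j$ over $N_\varepsilon(Q)$. This section is a local isometry and takes trajectories to trajectories, so $(j(K),j(Q))$ is admissible and $\vol(j(K))>0$. Each point of $N_\varepsilon(Q)$ is joined to $Q$ by a path in $N_\varepsilon(Q)$ of length less than $\varepsilon$. Hence $j(N_\varepsilon(Q))\subset N_\varepsilon(j(Q))$, and
$$\rinv(\tau,\varepsilon,K,Q)\geq\rinv(\tau,\varepsilon,j(K),j(Q))\geq c\,\tau^\kappa\rme^{\Lambda\tau}.$$
\end{proof}

\begin{remark}
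Taking logarithms in (\ref{twosided}) gives the formula $\hout(K,Q)=\Lambda$ of \cite{DS2}. Neither power of $\tau$ in (\ref{twosided}) can be improved, for any group and any drift. Indeed, let the $X_j$ be a basis of $\fg$. For a given compact $Q$ and a large enough $\Omega$, every point of $Q$ is an equilibrium for some constant control, so $(Q,Q)$ is admissible. A small closed ball $Q$ falls under (ii) for small $\varepsilon$, and $QT$ falls under (iii). Thus $\ft\cap\DC\fg=0$ is also necessary for the order of growth to be determined by the drift.
\end{remark}

\begin{remark}
The theorem gives information at the critical data rate. A controller that has received $b(\tau)$ bits by time $\tau$ can have produced at most $2^{b(\tau)}$ controls. If it keeps a compact set of positive volume inside a compact set, then $b(\tau)\ln2\geq\Lambda\tau+\bar\kappa\ln\tau-C$. So when $\bar\kappa>0$, a channel carrying exactly $\Lambda/\ln2$ bits per unit of time is insufficient, even with any finite number of extra bits.
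\end{remark}

Outside the cases (i)--(iii), the subexponential factor need not be a power of $\tau$.

\begin{example}
On $G=\R\times(\R/10\mathbb Z)\times\R$ consider
$$\dot x=0,\qquad\dot\theta=x+u_1,\qquad\dot z=u_2,\qquad|u_1|+|u_2|\leq1.$$
Here $\Lambda=\bar\kappa=0$ and $\kappa=1$. Let $K=[0,1]\times[-1,1]\times[0,1]$ and
$$Q=\{0\leq x\leq1,\ 0\leq z\leq11,\mbox{ and }|\theta|\leq1\mbox{ whenever }z<10\}.$$
The constant controls $(-x,0)$ show that the pair is admissible. We claim that $\rinv(\tau,\varepsilon,K,Q)\asymp\ln\tau$ for $0<\varepsilon\leq1$.

For $0<s\leq1$, the control equal to $(s-1,s)$ on $[0,10/s]$ and to zero afterwards serves all points of $K$ with $|1-x-s|<\varepsilon s/10$. The control $(-1,0)$ serves those with $1-x<\varepsilon/\tau$. So $C\ln\tau$ controls suffice.

Conversely, suppose that $u$ serves $(1-s,0,0)$ and $(1-s',0,0)$, where $1/\tau\leq s<s'\leq1$. Both trajectories have the same coordinate $z$. As long as $z\leq9$ they satisfy $|\theta|<2$. This gives $|(1-s)t+\int_0^tu_1|<2$, and hence $z(t)\leq t-\int_0^t|u_1|\leq st+2$. By continuity, $z\leq8$ up to the time $t_*=\min\{\tau,6/s\}$. Comparing the two angles at that time gives $(s'-s)t_*<4$, so $s'<5s$. The points with $s=5^{-j}\geq1/\tau$ therefore need distinct controls.
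\end{example}

\section{Upper and Lower Bounds on Homogeneous Spaces}

We now work on $M=G/H$ in the setting of Subsection \ref{homsec}, with $n=\dim M$. There need not be an invariant metric or measure on $M$, and (\ref{bowen}) has no analogue. For each compact $P\subset M$ we fix a compact set $\tilde P\subset G$ with $\tilde P\cdot o=P$.

\subsection{Upper Bound}

We say that $u$ {\bf steers $x$ into $O$ within $P$} in time $t>0$ if $\phi([0,t],x,u)\subset P$ and $\phi(t,x,u)\in O$.

\begin{definition}
An admissible pair $(K,Q)$ is {\bf returning} if there is an open set $O\subset Q$ such that every point of $K\cup\cl O$ can be steered into $O$ within $Q$.
\end{definition}

This holds if every point of $Q$ can be steered into $\inner Q$ within $Q$. It also holds if $Q$ is the compact closure of a control set $D$ with nonempty interior and $K\subset D$. In that case one takes a ball $O$ with $\cl O\subset D$, and uses approximate controllability and the fact that trajectories between points of $D$ stay in $D$ (see \cite{CoKl}, \cite{Ka2}).

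The following covering argument is of the kind used in \cite{NEMM} near equilibria and in \cite{Ka1} near periodic trajectories.

\begin{lemma}\label{cover}
Let $s,\varepsilon>0$, let $O\subset Q$ be open and put $C_0=(9\sqrt n)^n$. Suppose that each $x\in K\cup\cl O$ is steered into $O$ within $N_\varepsilon(Q)$ by some $u$, in some time $t>0$ with $C_0J((d\phi_{t,u})_x)<\rme^{st}$. Then $\rinv(\tau,\varepsilon,K,Q)\leq C\rme^{s\tau}$.
\end{lemma}

\begin{proof}
For fixed $u$ and $t$ the conditions on $x$ are open. So $P=K\cup\cl O$ is covered by finitely many open sets $U_i$, on each of which one pair $(u^i,t_i)$ works. For small $\delta$, every $\delta$-ball centered at a point $x\in P$ lies in some $U_i$.

Let $s_1,\ldots,s_n$ be the singular values of $(d\phi_{t_i,u^i})_x$, and use normal coordinates at $x$ and at its image. If $\delta$ is small enough, uniformly in $x$ and $i$, Taylor's formula shows that the image of the ball lies in a box with sides $2\delta(s_j+1)$. This box is covered by at most $C_0J((d\phi_{t_i,u^i})_x)$ cubes of side $\delta/(2\sqrt n)$, each of Riemannian diameter less than $\delta$. The image is therefore covered by at most $\rme^{st_i}$ balls of radius $\delta$ centered at its own points, which lie in $O\subset P$.

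For $t>0$, let $b(t)$ be the least number such that every $\delta$-ball centered in $P$ can be served up to time $t$ by $b(t)$ controls. Put $b(t)=1$ for $t\leq0$. Concatenating controls gives $b(t)\leq\max_i\rme^{st_i}b(t-t_i)$ for $t>0$. With $t_*=\max_it_i$, induction in steps of length $\min_it_i$ gives $b(t)\leq\rme^{s(t+t_*)}$ for all $t\geq-t_*$. Finitely many of these balls cover $K$.
\end{proof}

Next we bound the growth of derivatives in the distal case. Let $P$ be compact, $g\in\tilde P$, and suppose that $\phi([0,\tau],g\cdot o,u)\subset P$. In $\hat G$ we can then write
\begin{equation}\label{factor}
\gamma_{t,u}\,g=k_t\beta_t,\qquad k_t\in\tilde P,\quad\beta_t=(h_t,t)\in\hat H,\quad t\in[0,\tau],
\end{equation}
with $k_0=g$. No continuity in $t$ is required.

\begin{lemma}\label{growth}
Let $U$ be an $H$-distal representation of $\hat H$, and let $\lambda$ be the largest real part of an eigenvalue of $(0,1)\in\hat\fh$ on $U$. Then, with $C$ independent of $g$, $u$ and $\tau$,
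$$\|\beta_t\|_U\leq C(1+t)^{\dim U}\rme^{\lambda t},\qquad t\in[0,\tau].$$
\end{lemma}

\begin{proof}
Since $\Omega$ is bounded, $\gamma_{t,u}\gamma_{s,u}^{-1}$ lies in a fixed compact subset of $\hat G$ when $0\leq t-s\leq1$. Hence $\beta_t\beta_s^{-1}=k_t^{-1}\gamma_{t,u}\gamma_{s,u}^{-1}k_s$ lies in a fixed compact subset of $\hat H$. Choose an inner product on $U$ adapted to a composition series and to the inner products that Lemma \ref{similar} provides on its factors. Then $\rme^{-\lambda(t-s)}\beta_t\beta_s^{-1}$ acts as the sum of a block diagonal matrix of norm at most one and a bounded, strictly block triangular matrix. The operator $\rme^{-\lambda t}\beta_t$ is a product of $\lceil t\rceil$ such sums. When the product is expanded, all terms with $\dim U$ or more strictly triangular factors vanish. The remaining terms are uniformly bounded, and there are at most $C(1+t)^{\dim U}$ of them.
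\end{proof}

\begin{theorem}\label{upperM}
Let $G/H$ have distal isotropy and let $(K,Q)$ be admissible. If $(K,Q)$ is returning, or if $\Lambda(\DC|_{\fh})=0$, then $\hout(K,Q)\leq\Lambda(\DC_V)$.
\end{theorem}

\begin{proof}
Suppose first that the pair is returning, and fix $\varepsilon>0$. By compactness, finitely many controls and positive times suffice to steer all points of $K\cup\cl O$ into $O$ within $N_\varepsilon(Q)$. By concatenating them, we can do this in arbitrarily large times. Use (\ref{factor}) with $P=\cl N_\varepsilon(Q)$. At $x=g\cdot o$ we have $(d\phi_{t,u})_x=(dk_t)_o\circ\rho(\beta_t)\circ(dg)_o^{-1}$. Lemma \ref{growth}, applied to the exterior algebra of $V$, gives
$$J((d\phi_{t,u})_x)\leq C(1+t)^{2^n}\rme^{\Lambda(\DC_V)t}.$$
So Lemma \ref{cover} applies with every $s>\Lambda(\DC_V)$, which proves this case.

Suppose now that $\Lambda(\DC|_{\fh})=0$. The kernel of the action of $G$ on $M$ is a closed normal $\psi_t$-invariant subgroup contained in $H$. Dividing by it preserves the hypotheses and the system on $M$, so we may assume that the action is effective. Then $\fg$ is a space of analytic vector fields on $M$. The order of vanishing at $o$ defines a finite $\Ad(H)$-invariant filtration of $\fg$, whose factors embed equivariantly in the spaces $S^jV^*\otimes V$. Hence the adjoint representation of $\hat H$ on $\fg$ is $H$-distal.

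Write $\fg=\bigoplus_a\fg_a$, where $\fg_a$ is the sum of the generalized eigenspaces of $\DC$ with real part $a$. We have $[\fg_a,\fg_b]\subset\fg_{a+b}$, and by hypothesis $\fh\subset\bigoplus_{a\leq0}\fg_a$. So each $\bigoplus_{b\leq a}\fg_b$ is $\hat H$-invariant.

Let $K'=\{g\in\tilde Q;\ g\cdot o\in K\}$. Take $g\in K'$ and a control $u$ that keeps $g\cdot o$ in $Q$, and use (\ref{factor}) with $P=Q$. By (\ref{sandwich}), a point of $gB_\tau(\delta)$ has the form $g\exp Z$ with $Z\in2\delta E_\tau(\DC)$. The components $Z_a\in\fg_a$ of $Z$ satisfy $|Z_a|\leq C\delta$. Since $|\rme^{\tau\DC}Z_a|\leq C\delta$, they also satisfy $|Z_a|\leq C\delta\tau^d\rme^{-a\tau}$. Using the first estimate for $a\leq0$, the second for $a>0$, and Lemma \ref{growth}, we get
$$|\Ad(\beta_t)Z|\leq C(1+t)^d\sum_a\rme^{at}|Z_a|\leq C\delta\tau^{2d},\qquad t\in[0,\tau].$$
On the other hand,
$$\phi_{t,u}(g\exp Z\cdot o)=k_t\exp(\Ad(\beta_t)Z)\cdot o,\qquad k_t\in\tilde Q.$$
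If $\delta=c\tau^{-2d}$ with $c$ small, this point is within distance less than $\varepsilon$ of $k_t\cdot o\in Q$. Thus $u$ serves $gB_\tau(\delta)\cdot o$, and by (\ref{count})
$$\rinv(\tau,\varepsilon,K,Q)\leq s_\tau(\delta,K')\leq C\tau^{2d^2+\kappa(\DC)}\rme^{\Lambda(\DC)\tau}.$$
Finally, $\Lambda(\DC)=\Lambda(\DC|_{\fh})+\Lambda(\DC_V)=\Lambda(\DC_V)$.
\end{proof}

The next bound does not require distal isotropy.

\begin{proposition}\label{attained}
Given $G$, $H$ and $F$, there are right invariant fields $X_j$, a control range $\Omega$ and a returning pair $(K,Q)$ with $\vol(K)>0$ such that $\hout(K,Q)\leq\sigma$.
\end{proposition}

\begin{proof}
Let $X_1,\ldots,X_d$ be a basis of $\fg$ and let $K=Q$ be a closed coordinate ball centered at $o$. The fields induced by the $X_j$ span every tangent space. So if $\Omega$ is a large ball, each $x\in Q$ can be driven to $o$ in time one along a coordinate segment. Take $W_0\in\fh$ such that $A=(\DC+\ad W_0)_V$ has $\Lambda(A)=\sigma$. Enlarge $\Omega$ so that it contains the vector $u^0$ with $Y+\sum_ju_j^0X_j=W_0$. The flow of the constant control $u^0$ fixes $o$ and has derivative $\rme^{tA}$ there.

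Driving $x$ to $o$ and then applying $u^0$ shows that the pair is admissible and returning, with $O=\inner Q$. Along this trajectory $J((d\phi_{1+t,u})_x)\leq CJ(\rme^{tA})$. By (\ref{Jmu}), Lemma \ref{cover} applies with every $s>\sigma$.
\end{proof}

\subsection{Lower Bound}

We pass to a quotient of $M$ on which $\hat G$ acts by projective transformations. Let $\hat N$ be the normalizer of $\hat\fh$ in $\hat G$. It is a closed subgroup containing $\hat H$, and we denote its Lie algebra by $\hat\fn$. Put $M'=\hat G/\hat N$, fix a Riemannian metric on it, and let $p:M=\hat G/\hat H\to M'$ be the natural equivariant submersion. With $k=\dim\hat\fh$ and $E=\bigwedge^k\hat\fg$, the group $\hat N$ is the stabilizer of the line $\bigwedge^k\hat\fh\subset E$. So there is an injective, analytic and $\hat G$-equivariant map $\iota:M'\to\mathbb P(E)$.

No expansion is lost in this quotient. Indeed, $[\hat\fh,\hat\fn]\subset\hat\fh$ and $\hat H$ is connected, so $\hat H$ acts trivially on $\ker(dp)_o=\hat\fn/\hat\fh$. An element $\gamma=(a,\tau)\in\hat G$ that fixes a point $x\in M$ is conjugate to some $(h,\tau)\in\hat H$, by an element taking $o$ to $x$. Its derivative on $M'$ at $p(x)$ thus has the same eigenvalues as $\rho(h,\tau)$, except for some eigenvalues equal to one. By (\ref{Jmu}) and Proposition \ref{sigmaprop},
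\begin{equation}\label{fixed}
\gamma=(a,\tau),\quad\gamma\cdot x=x\qquad\Longrightarrow\qquad J((d\gamma)_{p(x)})\geq\rme^{\sigma\tau}.
\end{equation}
In particular $\sigma=0$ if $M'$ is a point. The lower bound we want is then trivial, so we assume $l=\dim M'>0$.

We need Gabrielov's finiteness theorem (\cite{Ga}, see also \cite{BM}, Section 3): {\it if $\mathcal Z\subset\R^a\times\R^b$ is a compact semianalytic set, the number of connected components of the fiber $\{\xi;\ (\xi,\eta)\in\mathcal Z\}$ is bounded independently of $\eta\in\R^b$.}

\begin{proposition}\label{graph}
For every compact $P'\subset M'$ there is a constant $C$ such that
$$\int_{P'\cap\gamma^{-1}P'}J((d\gamma)_y)\,d\vol(y)\leq C\qquad\mbox{for all }\gamma\in\hat G.$$
\end{proposition}

\begin{proof}
Let $I=[-1,1]^l$. Cover $P'$ by finitely many sets $\varphi_i(I)$, where $\varphi_i$ is an analytic parametrization defined near $I$, and $\iota\circ\varphi_i$ is represented by an analytic map $\alpha_i$ with values in $E\setminus\{0\}$. Fix $i,j$ and put $f=\varphi_j^{-1}\circ\gamma\circ\varphi_i$. This map is smooth near the compact set $A=\{x\in I;\ \gamma\cdot\varphi_i(x)\in\varphi_j(I)\}$. It is enough to bound $\int_AJ(df_x)\,dx$ independently of $\gamma$.

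Let $L_\gamma$ be the operator by which $\gamma$ acts on $E$, rescaled to lie in the Euclidean unit sphere $\mathbb S$ of $\operatorname{End}(E)$. Since $\iota$ is injective and equivariant, the graph of $f$ over $A$ is
$$\{(x,y)\in I\times I;\ L_\gamma\alpha_i(x)\wedge\alpha_j(y)=0\},$$
where the product is taken in $\bigwedge^2E$. For a set $S$ of $l$ of the $2l$ coordinates, let $\pi_S:I\times I\to I$ be the corresponding projection and put $f_S(x)=\pi_S(x,f(x))$. Up to sign, the numbers $\det(df_S)_x$ are the minors of $df_x$ of all orders, including the empty minor $1$. Hence
$$J(df_x)\leq\sum_S|\det(df_S)_x|.$$
By the area formula, $\int_A|\det df_S|\,dx=\int_I\nu(z)\,dz$, where $\nu(z)$ is the number of points $x\in A$ with $f_S(x)=z$ and $\det(df_S)_x\neq0$. For each such $x$, the point $(x,f(x))$ is isolated in the fiber over $(L_\gamma,z)$ of
$$\mathcal Z=\{(x,y,L,z)\in I\times I\times\mathbb S\times I;\ L\alpha_i(x)\wedge\alpha_j(y)=0,\ \pi_S(x,y)=z\}.$$
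This set is compact and semianalytic, and it does not depend on $\gamma$. By Gabrielov's theorem, $\nu(z)$ is bounded independently of $z$ and $\gamma$. Summing over $S$, $i$ and $j$ finishes the proof.
\end{proof}

We arrive at our second main result.

\begin{theorem}\label{mainM}
Let $H\neq G$ be a closed connected subgroup of the connected Lie group $G$, with $\DC\fh\subset\fh$. Let $(K,Q)$ be an admissible pair of the affine system on $G/H$, with $Q$ compact and $\vol(K)>0$.
\begin{itemize}
\item[(i)] For every $\varepsilon>0$ we have $\rinv(\tau,\varepsilon,K,Q)\geq c\,\rme^{\sigma\tau}$. In particular,
$$\hout(K,Q)\geq\sigma=\min_{W\in\fh}\Lambda\bigl((\DC+\ad W)_{\fg/\fh}\bigr).$$
For given $G$, $H$ and $F$, the equality $\hout(K,Q)=\sigma$ holds for some choice of the $X_j$, of $\Omega$ and of a returning pair with $\vol(K)>0$.
\item[(ii)] Suppose that $G/H$ has distal isotropy. If $(K,Q)$ is returning, or if $\DC|_{\fh}$ has no eigenvalue with positive real part, then
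\begin{equation}\label{formula}
\hout(K,Q)=\Lambda(\DC_{\fg/\fh}).
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
Put $P=\cl N_\varepsilon(Q)$ and $P'=p(P)$. Let $u$ be a control, $\gamma=\gamma_{\tau,u}$ and $x\in K_u$. Both $x$ and $\gamma\cdot x$ lie in $P$, so there is $q$ in the compact set $\tilde P\tilde P^{-1}\subset G$ with $q\gamma\cdot x=x$. By (\ref{fixed}),
$$\rme^{\sigma\tau}\leq J((dq)_{\gamma\cdot p(x)})\,J((d\gamma)_{p(x)})\leq CJ((d\gamma)_{p(x)}).$$
The set $p(K_u)$ is a countable union of compact sets and lies in $P'\cap\gamma^{-1}P'$. Proposition \ref{graph} therefore gives $\vol(p(K_u))\leq C\rme^{-\sigma\tau}$. Summing over a minimal spanning set, we obtain
$$\vol(p(K))\leq C\rme^{-\sigma\tau}\rinv(\tau,\varepsilon,K,Q).$$
The preimage of a null set under a submersion is null, so $\vol(p(K))>0$. This proves the inequality in (i), and the case of equality is Proposition \ref{attained}. Part (ii) follows from (i), Lemma \ref{similar} and Theorem \ref{upperM}.
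\end{proof}

\begin{corollary}
Let $H\neq G$ be a closed connected subgroup of $G$. Formula (\ref{formula}) holds for all affine systems on $G/H$ and all returning pairs with $\vol(K)>0$ if, and only if, $G/H$ has distal isotropy.
\end{corollary}

\begin{proof}
Sufficiency is Theorem \ref{mainM}(ii). If the isotropy is not distal, some $W\in\fh$ has $\Lambda((\ad W)_V)>0$, after a change of sign if necessary. Let $F$ be the linear field whose flow is conjugation by $\exp tW$. Then $\DC=\ad W$ and $\sigma=0$. Proposition \ref{attained} gives a system and a returning pair with entropy $0<\Lambda(\DC_V)$.
\end{proof}

Distal isotropy alone does not give (\ref{formula}) for all admissible pairs, as our last example shows.

\begin{example}
Let $G$ be the Heisenberg group of dimension $2k+1$, realized as the group of maps $(x,y)\mapsto(x+a+\langle b,y\rangle,\,y+b')$ of $M=\R\times\R^k$. Let $H$ be the stabilizer of the origin, and let $\psi_t$ be conjugation by $(x,y)\mapsto(\rme^tx,y)$. Then
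$$\dot x=x+u_0+\sum_{i=1}^ku_iy_i,\qquad\dot y=0,\qquad u_0^2+\cdots+u_k^2\leq1,$$
is an affine system on $G/H$. The isotropy is distal, $\Lambda(\DC_V)=1$, and $\DC|_{\fh}$ is the identity. Put $\ell(y)=\sqrt{1+|y|^2}$ and
$$K=Q=\{(x,y);\ |y|\leq1,\ |x|\leq\ell(y)\}.$$
Every point of $Q$ is an equilibrium for some control value, so the pair is admissible.

Let $\varepsilon\leq1$ and suppose that $u$ serves $(\ell(y),y)\in K$. Put $\xi(y)=(1,y)/\ell(y)$ and $\bar u=-\int_0^\tau\rme^{-t}u(t)\,dt$, so that $|\xi(y)|=1$ and $|\bar u|\leq1$. Solving the equation gives
$$\ell(y)\bigl(1-\langle\xi(y),\bar u\rangle\bigr)=\rme^{-\tau}x(\tau)\leq3\rme^{-\tau},$$
and hence $|\xi(y)-\bar u|^2\leq2-2\langle\xi(y),\bar u\rangle\leq6\rme^{-\tau}$. On the unit ball, $y$ is a Lipschitz function of $\xi(y)$. So the values of $y$ for which one control serves $(\ell(y),y)$ form a set of diameter at most $C\rme^{-\tau/2}$. At least $c\,\rme^{k\tau/2}$ such sets are needed to cover the unit ball, as in the approximation of a strictly convex surface by its tangent planes. Therefore
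$$\hout(K,Q)\geq k/2,$$
which exceeds $\Lambda(\DC_V)=1$ for $k\geq3$.
\end{example}

\end{document}
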